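# Gelfand Numbers, Shattering, and their Application to Learning Theory

Claude

*Autonomous unpublished manuscript*

AMS classification numbers: 41A46, 46B07, 68Q32

**Abstract**

Mendelson proved that if the empirical ℓ-norms of a symmetric convex class are at most $\ell$, then $k$ empirical functionals cut out a section whose $L_2(\mu)$ diameter is $O(\ell/\sqrt k)$. We replace $\ell/\sqrt k$ by the largest scale $t_k$ at which the class shatters $k$ points. This scale is always $O(\ell/\sqrt k)$, and may be small when $\ell=\infty$. For every uniformly bounded class, $8k$ empirical functionals give diameter $O((2-p)^{-3/2}t_k)$ in $L_p(\mu)$, $p<2$, and $O(t_k\log^{3/2}k)$ in $L_2(\mu)$. Conversely, for every class there is a measure for which $k$ functionals leave a diameter of order at least $t_{2k}$. We also show that the exponent $3/2$ is best possible in both estimates.

Key words: Gelfand numbers, fat-shattering dimension, empirical functionals, ℓ-norm

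## 1 Introduction

A recurring task in convex geometry is to make a symmetric convex set small by imposing few linear equations. We study it for classes of functions. Throughout, $\mathcal F$ is a uniformly bounded class of real functions on $\Omega$, and $G$ is its symmetric convex hull. For a finite $\sigma\subset\Omega$, the set of restrictions of members of $G$ to $\sigma$ is $P_\sigma G\subset\mathbb R^\sigma$.

**Definition 1.1** *The Gelfand numbers of $G$ with respect to a probability measure $\mu$ are*
$$c_k(G,L_p(\mu))=\inf_{x_1^*,\dots,x_k^*}\ \sup\{\|f\|_{L_p(\mu)}: f\in G,\ x_1^*(f)=\dots=x_k^*(f)=0\},$$
*where the $x_i^*$ are linear functionals on the span of $G$. The shattering numbers of $G$ are*
$$t_k(G)=\sup\{t\ge0: [-t,t]^\sigma\subset P_\sigma G\text{ for some }\sigma\subset\Omega,\ |\sigma|=k\},$$
*with $t_k(G)=0$ if $|\Omega|<k$.*

If two members of $G$ agree on the functionals, half their difference lies in the section. Thus $c_k$ measures how accurately a learner can identify a member of $G$ from $k$ linear statistics. The statistics of interest are *empirical*, that is, finite combinations of point evaluations $\delta_\omega$.

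For an empirical measure $\mu_n=n^{-1}\sum_i\delta_{\omega_i}$ and independent standard Gaussian variables $g_i$, put
$$\ell(\mathcal F/\mu_n)=\Big(\mathbb E\sup_{f\in\mathcal F}\Big|\frac1{\sqrt n}\sum_{i=1}^ng_if(\omega_i)\Big|^2\Big)^{1/2}.$$
Using a theorem of Pajor and Tomczak-Jaegermann [14], Mendelson [11, Theorem 4.1] showed that if all these numbers are at most $\ell$, then
$$c_k(G,L_2(\mu))\le C\ell/\sqrt k,\tag{1.1}$$
with functionals supported on a large random sample.

Mendelson and Tishby [12] constructed such statistics for classes with polynomial fat-shattering dimension. The ℓ-norm was later bounded by integrals of this dimension [13], [16], and coordinate sections in $\mathbb R^n$ were studied by related methods in [16], [18]. We know of no earlier estimate in $L_p$, $p>1$, which has the correct order for every class.

Our main result (Theorem 3.4) assumes nothing about the ℓ-norms. For every $G$, $\mu$, $k$ and $1\le p\le2$,
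$$c_{8k}(G,L_p(\mu))\le C\Lambda_{p,k}\,t_k(G),\qquad \Lambda_{p,k}=\min\Big\{\frac1{2-p},\ \log(ek)\Big\}^{3/2}.\tag{1.2}$$
Here $C$ is absolute; in particular, it does not depend on the uniform bound of the class. In the other direction, every $G$ satisfies
$$\sup_\mu c_k(G,L_p(\mu))\ge\tfrac12t_{2k}(G).\tag{1.3}$$
Hence the shattering numbers determine the distribution-free Gelfand numbers of each class, up to constants in the value and in the index when $p<2$, and up to a further factor $\log^{3/2}k$ when $p=2$.

This factor is nearly exact. In Theorem 4.3 we construct classes for which the loss in $L_2$ is at least $c\log^{3/2}k/\sqrt{\log\log k}$. We leave the remaining factor $\sqrt{\log\log k}$ open.

To compare (1.2) with (1.1), suppose that $[-t,t]^\sigma\subset P_\sigma G$ and that $\mu_k$ is uniform on $\sigma$. Then $\ell(\mathcal F/\mu_k)\ge t\sqrt k\,\mathbb E|g_1|$, so
$$t_k(G)\le\sqrt{\pi/2}\ \ell/\sqrt k.\tag{1.4}$$
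The two sides can be far apart. For the unit ball of $\ell_1(\mathbb N)$ we have $t_k=1/k$ and $\ell\ge1$. Adding $k^{-1}$ times the unit ball of $\ell_\infty(\mathbb N)$ gives $t_k=2/k$ and $\ell=\infty$. When (1.4) is nearly an equality and $p=2$, (1.1) is the better estimate. Theorem 5.1 attains the minimum of the two with functionals supported on a random sample.

The proof of (1.2) has two parts. A volume argument gives $2k$ points such that the functions vanishing there have fat-shattering dimension $O(kt_k/u)$ at every scale $u>t_k$. The remaining functionals are sums over random blocks of geometrically increasing sizes. A function with a heavy tail takes, in some block, a value which the rest of that block cannot cancel.

## 2 Preliminary Results

The letters $C,c$ stand for positive absolute constants which may vary, while numbered constants are fixed. Logarithms are natural unless a base is shown. The variables $X_1,X_2,\dots$ are independent with law $\mu$. As is customary, we assume that the functions and events considered are measurable; this is automatic for discrete measures. We often use $\binom nj\le(en/j)^j$. It implies that a binomial variable with mean $m$ is at least $j$ with probability at most $(em/j)^j$. Finally, $T$ denotes truncation to $[-1,1]$.

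**Definition 2.1** *A class $H$ $u$-shatters $\sigma$ if there is $h:\sigma\to\mathbb R$ such that for every $\varepsilon\in\{-1,1\}^\sigma$ some $g\in H$ satisfies $\varepsilon_x(g(x)-h(x))\ge u$ for all $x\in\sigma$. The supremum of the cardinalities of such sets is $\operatorname{fat}(H,u)$.*

A symmetric convex class $H$ $u$-shatters $\sigma$ exactly when $[-u,u]^\sigma\subset P_\sigma H$ (see [13, Section 3]). Thus $\operatorname{fat}(G,t)<k$ whenever $t>t_k(G)$.

We need three known results. They are due to Mendelson and Vershynin [13], Lewis [9], and Pajor and Tomczak-Jaegermann [14], respectively.

**Theorem 2.2** *If $H$ is bounded by $1$, then for every probability measure $\nu$ and $0<\varepsilon<1$ its covering numbers satisfy*
$$\log N(\varepsilon,H,L_2(\nu))\le C\operatorname{fat}(H,c\varepsilon)\log(2/\varepsilon).$$

**Theorem 2.3** *For every $n$-dimensional subspace $E\subset\mathbb R^N$ there are weights $w_x\ge0$ and unit vectors $z_x\in\mathbb R^n$, $x\le N$, such that*
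$$\sum_xw_x\,z_x\otimes z_x=I_n,\qquad E=\{(w_x\langle z_x,y\rangle)_{x\le N}:y\in\mathbb R^n\}.$$

**Theorem 2.4** *For every $\mu_n$ and $k$ there are $k$ functionals on $L_2(\mu_n)$ such that each $f\in G$ in their common kernel satisfies $\|f\|_{L_2(\mu_n)}\le C\ell(\mathcal F/\mu_n)/\sqrt k$.*

The next lemma is an instance of Maurey's empirical method [15].

**Lemma 2.5** *There are $C_0\ge1\ge c_0>0$ with the following property. Let $H$ be a class, $u>0$ and $d\ge C_0\max\{1,\operatorname{fat}(H,c_0u)\}$. For every finite family of points $(x_i)_{i\in I}$ there is $U\subset I$, $|U|\le d$, such that for every $g\in H$,*
$$|g(x_i)|>u\text{ for all }i\in U\quad\Longrightarrow\quad|\{i\in I:|g(x_i)|>u/2\}|\ge0.95|I|.\tag{2.1}$$

**Proof:** Put $\phi_g=(2|T(g/u)|-1)_+$ and $v=\max\{1,\operatorname{fat}(H,c_0u)\}$. Truncation does not increase the fat-shattering dimension, and $\phi_g$ is a 2-Lipschitz function of $T(g/u)$. By Theorem 2.2, for a suitable $c_0$, the class $\{\phi_g\}$ has a $1/100$-cover of size $e^{Cv}$ in every $L_2(\nu)$.

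Draw $M$ independent uniform indices from $I$. By symmetrization and the maximal inequality for finitely many Rademacher sums, the expected supremum over $g$ of the difference between the sample mean of $\phi_g$ and its mean over $I$ is at most $1/50+C\sqrt{v/M}$. For some $M\le C_0v$ this is at most $1/20$. Let $U$ be the set of indices in a sample achieving this bound. Since $1_{\{|g|>u\}}\le\phi_g\le1_{\{|g|>u/2\}}$, (2.1) follows. ■

We combine this lemma with the counting argument used for sample compression [10]. Part (b) below is a margin version of the ε-net theorem [5]. A closely related bound for voting classifiers was proved by Høgsgaard [6].

**Lemma 2.6** *Let $H,u,d$ be as in Lemma 2.5 and let $0<\psi\le1$.*

*(a) For every integer $N\ge20d$,*
$$Pr\{\exists g\in H:\ \mu(|g|>u/2)\le\psi,\ \ |g(X_i)|>u\text{ for all }i\le N\}\le(4\psi^{0.9})^N.$$

*(b) If $n\psi\ge C_1d\log(e/\psi)$, then with probability at least $1-2e^{-n\psi/32}$, every $g\in H$ with $\mu(|g|>u)\ge\psi$ satisfies $|g(X_i)|>u/2$ for at least $n\psi/10$ indices $i\le n$.*

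**Proof:** (a) For $U\subset\{1,\dots,N\}$ with $|U|\le d$, let $\mathcal E_U$ be the event that $U$ has property (2.1) for $(X_i)_{i\le N}$, and that some $g\in H$ with $\mu(|g|>u/2)\le\psi$ satisfies $|g(X_i)|>u$ for $i\in U$. These events cover the event in question, and there are at most $2^N$ of them.

Condition on $(X_i)_{i\in U}$ and fix one such $g$, if there is one. This choice involves only the conditioned points. On $\mathcal E_U$, at least $0.9N$ of the other points belong to $\{|g|>u/2\}$. Hence $Pr(\mathcal E_U)\le2^N\psi^{0.9N}$.

(b) Put $N=\lceil n\psi/2\rceil$. If the conclusion fails for some $g$, then by Chebyshev's inequality, with conditional probability at least $1/2$, we have $|g|>u$ at $N$ of the points $X_{n+1},\dots,X_{2n}$. It therefore suffices to bound by $e^{-n\psi/32}$ the probability that some $|g|$ exceeds $u$ at $N$ of the $2n$ points, but exceeds $u/2$ at fewer than $n\psi/10$ of the first $n$. By exchangeability we may fix the $2n$ points and replace the first $n$ indices by a uniform random $n$-subset $S$.

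For every $N$-set of indices $I$, fix a set $U(I)$ as in Lemma 2.5. For each $U$ obtained in this way, fix one $I_U$ with $U(I_U)=U$. If $C_1$ is large, the number of sets $U$ is at most $(2en/d)^d\le e^{n\psi/32}$. By Hoeffding's inequality for sampling without replacement,
$$Pr\{|I_U\cap S|<N/4\}\le e^{-N/8}\le e^{-n\psi/16}.$$
So, outside an event of probability $e^{-n\psi/32}$, every $I_U$ has at least $N/4$ elements in $S$. In that case, if $|g|>u$ on an $N$-set $I$, then $|g|>u$ on $U=U(I)$. Applying (2.1) to $I_U$ gives $|g|>u/2$ at $N/4-N/20\ge n\psi/10$ indices of $S$. ■

## 3 Shattering Numbers and Gelfand Numbers

We begin with a volumetric form of the Sauer–Shelah lemma. It is a variant of inequalities of Vershynin [18], which go back to a counting argument of Pajor. A nonempty set of dimension zero has volume one.

**Lemma 3.1** *Let $B\subset\mathbb R^n$ be bounded, convex and symmetric, and let $t>0$. Then*
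$$\operatorname{vol}(B)\le\sum_{\tau:\ [-t,t]^\tau\subset P_\tau B}(2t)^{n-|\tau|}\operatorname{vol}(P_\tau B).$$

**Proof:** For $0\le i\le n$ and $\tau\subset\{1,\dots,i\}$, write $\tau'=\tau\cup\{i+1,\dots,n\}$ and
$$B_{i,\tau}=\{x\in\mathbb R^{\tau'}:x+[-t,t]^\tau\subset P_{\tau'}B\}.$$
This set is convex and symmetric. Shortening each of its chords in direction $i+1$ by $t$ at both ends leaves $B_{i+1,\tau\cup\{i+1\}}$. Its projection along that direction is contained in $B_{i+1,\tau}$. By Fubini's theorem,
$$\operatorname{vol}(B_{i,\tau})\le\operatorname{vol}(B_{i+1,\tau\cup\{i+1\}})+2t\operatorname{vol}(B_{i+1,\tau}).$$
Iterating from $B_{0,\emptyset}=B$ gives $\operatorname{vol}(B)\le\sum_\tau(2t)^{n-|\tau|}\operatorname{vol}(B_{n,\tau})$. Finally, $B_{n,\tau}\subset P_\tau B$. If $B_{n,\tau}$ is nonempty it contains $0$, and then $[-t,t]^\tau\subset P_\tau B$. ■

Next we choose points by maximizing a volume. The analogous use of determinants is a familiar device; see, for example, [8].

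**Lemma 3.2** *Let $t>t_k(G)$. There is $\sigma\subset\Omega$, $|\sigma|<2k$, such that $K=\{f\in G:f|_\sigma=0\}$ satisfies*
$$\operatorname{fat}(K,u)\le300kt/u\qquad\text{for all }u\ge t.$$
*In particular, the members of $K$ are bounded by $300kt$.*

**Proof:** Put $V(\sigma)=(32t)^{-|\sigma|}\operatorname{vol}(P_\sigma G)$ and $M=\sup_{|\sigma|<2k}V(\sigma)\in[1,\infty)$. If $|\sigma|=n\ge2k$, Lemma 3.1 gives
$$V(\sigma)\le\sum_{\tau\subset\sigma,\ |\tau|<k}16^{|\tau|-n}V(\tau)\le2^n16^{-n/2}M\le M.$$
Thus $V\le M$ on all finite sets. Choose $\sigma$ with $n=|\sigma|<2k$ and $V(\sigma)\ge M/2$.

Suppose that $[-u,u]^\tau\subset P_\tau K$, where $u\ge t$ and $j=|\tau|\ge1$. Then $j<k$ and $\tau\cap\sigma=\emptyset$. Put $\theta=j/(n+j)\ge j/(3k)$. We argue as in the Rogers–Shephard inequality. Since $(1-\theta)G+\theta K\subset G$, the fibre of $P_{\sigma\cup\tau}G$ over each point of $(1-\theta)P_\sigma G$ contains a cube of side $2\theta u$. As $(1-\theta)^n\ge e^{-j}$,
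$$2\ge\frac{V(\sigma\cup\tau)}{V(\sigma)}\ge\Big(\frac{\theta u}{16et}\Big)^j.$$
Hence $j\le96ekt/u\le300kt/u$. The last assertion is the case $j=1$. ■

The remaining functionals are sums over blocks. Sparse $\{0,1\}$ measurements of this kind are used in sparse recovery [2]. Here the decay given by Lemma 3.2 takes the place of sparsity.

**Theorem 3.3** *There are absolute constants $A\ge600$ and $\beta>0$ for which the following holds. Let $t>t_k(G)$, let $K$ be as in Lemma 3.2, and let $r^{-2}\le\lambda_r\le2$ for $r\ge1$. For each $1\le r\le\log_2k$, draw $\lceil k\lambda_r\rceil$ independent blocks, each consisting of $\lceil\beta2^r\rceil$ independent points with law $\mu$. With probability at least $2/3$, every $f\in K$ whose sum over each block is zero satisfies*
$$\mu(|f|>At2^r)\le\psi_r:=\frac{r4^{-r}}{\lambda_r}\qquad\text{for all }r\ge1.\tag{3.1}$$

**Proof:** We shall choose a small constant $\eta\le1/4$, then a small $\beta\le\eta$, and finally a large $A$. Note that
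$$\tfrac12\,4^{-r}\le\psi_r\le r^34^{-r}\le\tfrac12.$$
Put $H=K/(At)$ and $D=300k/A$. The class $H$ is bounded by $D$, and $\operatorname{fat}(H,u)\le D/u$ for $u\ge1/A$. If $A\ge1/c_0$, Lemma 2.6 applies to $H$ for every $1\le u\le D$, with
$$d=C_2D/u,\qquad C_2=C_0/c_0.$$
Define
$$H_0=\{g\in H:\mu(|g|>2^j)\le\psi_j\text{ for all }j\ge1\},$$
$$H_r=\{g\in H_0:\mu(|g|>2^{r-1})>\psi_r\},\qquad r\ge1.$$

Suppose that $f\in K$ violates (3.1). Let $\rho>At$ be the least number such that $\mu(|f|>\rho2^j)\le\psi_j$ for all $j\ge1$. It exists by boundedness and right continuity. By convexity $f/\rho\in H_0$. Since $\rho/2$ does not have the defining property, $f/\rho\in H_r$ for some $r\ge1$.

It is therefore enough to prove, for each $r\ge1$ with $H_r\ne\emptyset$, that with probability at least $1-4^{-r}$ every $g\in H_r$ has a nonzero sum over some block of level $r$.

Fix such an $r$ and put $s=2^r$. Since $H_r\neq\emptyset$, we have $s<2D\le k$, so blocks of this level were drawn. Write
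$$m=\lceil k\lambda_r\rceil,\qquad b=\lceil\beta s\rceil,\qquad h=\lceil mb\psi_r/50\rceil,\qquad\gamma=\frac{15000}{\beta A}.$$
As $mb\psi_r\ge\beta kr/s$,
$$r/2\le Dr/s\le\gamma h.\tag{3.2}$$
The final choice of $A$ makes $\gamma$ as small as we wish. In particular we may assume $h\ge5$, and then $mb\psi_r\ge40h$.

*Step 1: there are many peaks.* Call a sample point a *peak* of $g$ if $|g|>s/4$ there. Apply Lemma 2.6(b) with $u=s/2$, $n=mb$ and $\psi=\psi_r$. Its hypothesis holds for small $\gamma$, because $d\log(e/\psi_r)\le CDr/s\le C\gamma h$. So, with probability at least $1-2e^{-h}$, every $g\in H_r$ has at least $4h$ peaks.

If $b=1$, a peak is already a block with a nonzero sum. In Steps 2 and 3 we assume $b\ge2$, so that $s>1/\beta$ and $b\le2\beta s$. Let $v=2^q$, with $q$ an integer, satisfy
$$\eta s/(2r)<v\le\eta s/r.$$
For small $\beta$ we have $q\ge2$. Call a sample point *large* for $g$ if $|g|>v$ there. Every peak is large.

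*Step 2: many peaks are isolated.* Consider systems of $h$ disjoint pairs of sample positions, each pair lying within one block. There are at most $(emb^2/h)^h\le(100es^3)^h$ such systems. Every $g\in H_0$ satisfies
$$\mu(|g|>v/2)\le\psi_{q-1}\le16r^5/(\eta s)^2.$$
By (3.2), $D/v\le2\gamma h/\eta$. Thus, for small $\gamma$, Lemma 2.6(a) applies with $u=v$ and $N=2h$. The probability that some system consists entirely of large points of some $g\in H_0$ is at most
$$\big(1600e\,s^3\psi_{q-1}^{1.8}\big)^h\le\big(C\eta^{-3.6}r^9s^{-0.6}\big)^h\le e^{-h}.$$
The last inequality holds for small $\beta$, since $s>1/\beta$ and $r=\log_2s$.

A block with $x\ge2$ large points contains at least $x/3$ disjoint pairs of them. Outside the event just estimated, fewer than $3h$ large points therefore share a block with another large point. Together with Step 1, this gives for each $g\in H_r$ a set of $h$ blocks, each containing a peak and no other large point.

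*Step 3: the other values cannot cancel these peaks.* For $2\le j<q$ put
$$N_j=\big\lceil C_3\big(hb\psi_{j-1}^{0.9}+D2^{-j}+hr\big)\big\rceil,\qquad C_3=\max\{4e^2,20C_2\}.$$
By Lemma 2.6(a), the probability that some $h$ blocks contain $N_j$ points at which a single $g\in H_0$ has $|g|>2^j$ is at most
$$\binom mh\binom{hb}{N_j}(4\psi_{j-1}^{0.9})^{N_j}\le(100e4^r)^he^{-N_j}\le e^{-2hr}.$$
There are at most $r$ values of $j$, so with probability at least $1-e^{-h}$ none of these events occurs. In that case, for every $g\in H_0$ and every set of $h$ blocks, the sum of $|g|$ over those of their points which are not large is at most
$$4hb+\sum_{j=2}^{q-1}2^{j+1}(N_j-1)\le C(hb+Dr+hrv)\le C_4(\beta+\gamma+\eta)hs.$$
We used (3.2) and $\sum_{j\ge2}2^j\psi_{j-1}^{0.9}\le C$.

The constant $C_4$ does not depend on $\eta,\beta,A$, so we may require $\eta,\beta,\gamma\le1/(12C_4)$. In one of the $h$ blocks from Step 2, the points other than the peak then contribute at most $s/4$ in absolute value. The sum of $g$ over that block is nonzero.

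For either $b=1$ or $b\ge2$, the probability of failure is at most $4e^{-h}\le4e^{-r/(2\gamma)}\le4^{-r}$, provided $\gamma$ is small. ■

We can now prove the main result. The lower bound uses the Borsuk–Ulam theorem, as is usual for widths (compare [4]).

**Theorem 3.4** *Let $k\ge1$, $1\le p\le2$ and $t>t_k(G)$. For every probability measure $\mu$ there are at most $8k$ empirical functionals such that each $f\in G$ in their common kernel satisfies*
$$\|f\|_{L_p(\mu)}\le C\Lambda_{p,k}\,t.$$
*In particular, (1.2) holds. Moreover, $\sup_\mu c_k(G,L_p(\mu))\ge t_{2k}(G)/2$.*

**Proof:** Put $\varepsilon=\max\{2-p,1/\log(ek)\}$, and apply Theorem 3.3 with
$$\lambda_r=r^{-2}+\varepsilon2^{-\varepsilon r/2}.$$
Take the evaluations at the points of $\sigma$ together with the block sums. Their number is at most
$$2k+k\Big(\frac{\pi^2}6+\frac2{\log2}\Big)+\log_2k\le8k.$$

A function $f\in G$ in their kernel satisfies (3.1) and is bounded by $300kt\le Akt$. If $2^r\le k$, then $2^{-(2-p)r}\le e2^{-\varepsilon r}$. Hence
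$$\Big\|\frac f{At}\Big\|_{L_p(\mu)}^p\le4+4\sum_{2\le2^r\le k}2^{rp}\psi_r\le4+\frac{4e}\varepsilon\sum_{r\ge1}r2^{-\varepsilon r/2}\le C\varepsilon^{-3}.$$
Since $\varepsilon^{-3/p}\le\varepsilon^{-3/2}\varepsilon^{-3\varepsilon/2}\le2\Lambda_{p,k}$, the upper bound follows.

For the lower bound, let $0<u<t_{2k}(G)$. Choose $\tau$ with $|\tau|=2k$ and $[-u,u]^\tau\subset P_\tau G$, and let $\mu$ be uniform on $\tau$. For $\xi\in\{-1,1\}^{2k}$ choose $f_\xi\in G$ such that $f_\xi|_\tau=u\xi$ and $f_{-\xi}=-f_\xi$. The map
$$\Phi(y)=\sum_\xi\Big(\prod_{i=1}^{2k}\frac{1+\xi_iy_i}2\Big)f_\xi$$
is odd, sends $[-1,1]^{2k}$ continuously into a finite dimensional part of $G$, and satisfies $\Phi(y)|_\tau=uy$.

Let $W$ be the $(k+1)$-dimensional space of vectors $(P(1),\dots,P(2k))$, where $P$ is a polynomial of degree at most $k$. A nonzero vector of $W$ has at least $k$ nonzero coordinates. By compactness there is $M$ such that $T(My)$, taken coordinatewise, has at least $k$ coordinates of modulus one for every unit vector $y\in W$. By the Borsuk–Ulam theorem, any $k$ linear functionals vanish simultaneously on $\Phi(T(My))$ for some such $y$. This function has $L_1(\mu)$ norm at least $u/2$. ■

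**Remark 1** *For $p>1$, point evaluations alone do not suffice. Let $G$ be the unit ball of $\ell_1^{2n}$, $n\ge k$, and let $\mu$ be uniform. Any $n$ point evaluations vanish on some coordinate vector, whose $L_p(\mu)$ norm is $(2n)^{-1/p}$. On the other hand, $t_k(G)=1/k$.*

## 4 Optimality of the Exponent 3/2

Fix an integer $\kappa\ge1$. In this section $k$ is sufficiently large in terms of $\kappa$, and
$$n=\kappa k,\qquad N=k^3,\qquad L=\log k,\qquad\Delta=\frac{L^2}{400\kappa}.$$
Let $\mu$ be uniform on $\Omega=\{1,\dots,N\}$. We construct a random class, in the spirit of the lower bound for ε-nets in [7].

Let $\mathcal R$ be the set of powers of two in $[k^{1/4},k^{1/2}]$. Then $L/3\le|\mathcal R|\le L$ and $2^{|\mathcal R|}\le2k^{1/4}$. For $s\in\mathcal R$ put
$$d_s=\lfloor k/s\rfloor,\qquad M_s=\lceil k^{1/8}\rceil d_s\le k,\qquad\rho_s=\frac\Delta{ks}.$$
A *chain* is a sequence $s_1,\dots,s_J$ in $\mathcal R$ with $s_j\ge L^2s_{j+1}$. For each chain take $k^5$ copies of the following rooted tree of depth $J$. A vertex at depth $j-1$, $1\le j\le J$, has *scale* $s=s_j$, and its children are indexed by the $d_s$-subsets of $\{1,\dots,M_s\}$.

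To each vertex $v$ of scale $s$ attach random vectors $\xi_{v,1},\dots,\xi_{v,M_s}\in\{-1,0,1\}^N$. Each of their entries is symmetric and is nonzero with probability $\rho_s$. All entries, at all vertices of all trees, are independent. Set $f_v=0$ at the roots. If $v'$ is the child of $v$ indexed by $I$, set
$$f_{v'}=f_v+s\sum_{i\in I}\xi_{v,i}.$$
Thus $\|f_v\|_\infty\le kL$ for every vertex. Define
$$G=\operatorname{conv}\{\pm f_v\}+[-21,21]^N.$$

**Lemma 4.1** *With probability tending to one as $k\to\infty$, $t_k(G)\le684$.*

**Proof:** There are at most $k^6$ trees. In a chain, the numbers $d_{s'}$ for the scales preceding $s$ sum to at most $2k/(sL^2)$. So the total number of vertices of scale $s$ is at most
$$k^6\exp\big(2k/(sL)\big)\le\exp\big(3k/(sL)\big).\tag{4.1}$$

Fix $\sigma\subset\Omega$ with $|\sigma|=k$. For a vertex $v$ of scale $s$, let $Z_v$ count the pairs $(i,x)$ with $x\in\sigma$ and $\xi_{v,i}(x)\ne0$. These variables are independent and binomial, and
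$$\mathbb EZ_v=M_sk\rho_s\le2L^2k^{-1/8}\,k/s.$$
Call $v$ *exceptional* if $Z_v>k/(sL)$. Put $Y_v=Z_v$ in that case and $Y_v=0$ otherwise. For integers $j>k/(sL)$,
$$Pr\{Z_v=j\}\le(2eL^3k^{-1/8})^j\le k^{-j/10}.$$
Consequently $\mathbb Ek^{Y_v/20}\le1+2e^{-k/(20s)}$. By (4.1), and since $k/s\ge\sqrt k$, the product of these expectations over all $v$ is at most $2$. Thus $Pr\{\sum_vY_v>80k\}\le2k^{-4k}$. There are at most $k^{3k}$ sets $\sigma$, so with probability tending to one,
$$\sum_vY_v\le80k\qquad\text{for every }\sigma.$$

Assume this and fix $\sigma$. There are at most $80L\sqrt k\le k/4$ exceptional vertices. Among the vectors $\xi_{v,i}$ attached to them, at most $k/4$ have more than $320$ nonzero entries in $\sigma$. Consider the vectors in $[-1,1]^\sigma$ which are orthogonal to the restrictions of these $\xi_{v,i}$, and of $f_v$ for all exceptional $v$. This polytope is cut out of the cube by at most $k/2$ equations. As in [1], take an extreme point $a$. It has at least $k/2$ coordinates of modulus one, so $\sum_x|a_x|\ge k/2$.

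Now follow the path from a root to an arbitrary vertex $v'$. If $v$ is the last exceptional vertex before $v'$, then $\langle a,f_v\rangle=0$, and the step out of $v$ changes the inner product by at most $320sd_s\le320k$. A step out of a vertex which is not exceptional changes it by at most $s\cdot k/(sL)=k/L$. There are at most $L$ steps. Whether or not the path meets an exceptional vertex, we get $|\langle a,f_{v'}\rangle|\le321k$.

Hence $\langle a,f\rangle\le342k$ on $G$, and $[-t,t]^\sigma\subset P_\sigma G$ forces $tk/2\le342k$. ■

The next proof uses the projection associated with Lewis weights, as in work on row sampling in $\ell_1$ (see [3]).

**Lemma 4.2** *With probability tending to one, for every $n$-dimensional $E\subset\mathbb R^N$ there is $g\in G\cap E^\perp$ with*
$$\|g\|_{L_2(\mu)}^2\ge\frac{cL^3}{\kappa\log L}.$$

**Proof:** Let $\mathcal P$ be the set of systems $(w_x,z_x)_{x\le N}$ of nonnegative weights and unit vectors with $\sum_xw_xz_x\otimes z_x=I_n$. For such a system $w_x\le1$ and $\sum_xw_x=n$. Define
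$$(Qf)(y)=\sum_xw_x\langle z_x,z_y\rangle f(x).$$
Then $\sum_yw_y(Qf)(y)z_y=\sum_xw_xf(x)z_x$. So $f-Qf\in E^\perp$ whenever the system represents $E$ as in Theorem 2.3.

First fix one system, and put $S_s=\{x:w_x>1/s\}$. Since the scales are dyadic,
$$\sum_{s\in\mathcal R}|S_s|/s\le2\sum_xw_x=2n.$$
At least half of the scales therefore satisfy $|S_s|\le12ns/L$. Among them choose a chain of length $J\ge cL/\log L$. For a scale $s$ of this chain, a vector $\xi_{v,i}$ vanishes on $S_s$ with probability
$$(1-\rho_s)^{|S_s|}\ge e^{-24\kappa\Delta/L}\ge k^{-1/16}.$$

Descend one of the trees of this chain. At a vertex $v$ of scale $s$, inspect only the restrictions of the $\xi_{v,i}$ to $S_s$, and move to the child given by the first $d_s$ indices whose restrictions vanish. The number of available indices is binomial with mean at least $k^{1/16}d_s$. By Chebyshev's inequality, the descent reaches a leaf with probability at least $1-Lk^{-1/2}$.

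Condition on the inspected entries, and suppose that a leaf was reached. Its function has the form
$$f=\sum_ss\sum_{i=1}^{d_s}\zeta_{s,i},$$
where $s$ runs over the chain. Each $\zeta_{s,i}$ vanishes on $S_s$, and the remaining entries are independent with their original distribution.

For each $y$, $(Qf)(y)$ is a sum of independent symmetric variables $sw_x\langle z_x,z_y\rangle\zeta_{s,i}(x)$, each bounded by $1$. Their total variance is
$$\sum_ss^2d_s\rho_s\sum_{x\notin S_s}w_x^2\langle z_x,z_y\rangle^2\le\sum_s\frac\Delta s\le k^{-1/5}.$$
A symmetric variable $Y$ with $|Y|\le1$ satisfies $\mathbb Ek^{Y/5}\le1+k^{1/5}\mathbb EY^2$. Hence $\mathbb Ek^{(Qf)(y)/5}\le e$, and
$$Pr\{\|Qf\|_\infty>20\}\le2eNk^{-4}=2e/k.$$

The sets $S_s$ are nested and have at most $n\sqrt k\le N/2$ elements. Outside them, $\mathbb Ef(x)^2=\sum_ss^2d_s\rho_s\ge J\Delta/2$. Thus $\mathbb E\|f\|_{L_2(\mu)}^2\ge J\Delta/4$. The values $f(x)$ are independent and bounded by $kL$, so
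$$\operatorname{Var}\big(\|f\|^2_{L_2(\mu)}\big)\le\frac{L^2}k\,\mathbb E\|f\|^2_{L_2(\mu)}.$$
By Chebyshev's inequality, $\|f\|^2_{L_2(\mu)}\ge J\Delta/8$ with probability $1-o(1)$.

We have shown that each tree of the chain contains, with probability at least $1/2$, a function $f$ such that
$$\|Qf\|_\infty\le20,\qquad\|f\|^2_{L_2(\mu)}\ge\frac{cL^3}{\kappa\log L}.\tag{4.2}$$
All $k^5$ trees of the chain fail with probability at most $2^{-k^5}$.

Finally, regard $\mathcal P$ as a subset of $[-1,1]^{N(n+1)}$. It contains a $k^{-6}$-net for the maximum norm of size $\exp(O(\kappa k^4L))$. With probability tending to one, (4.2) is achieved for every system in this net. Moving a system by $k^{-6}$ within $\mathcal P$ changes each coefficient of $Q$ by at most $3\sqrt n\,k^{-6}$. It therefore changes each value of $Qf$ by at most $3\sqrt n\,k^{-6}\cdot NkL\le1$.

So for every $E$ there is a vertex function $f$ with the norm bound in (4.2) and $\|Qf\|_\infty\le21$. Then $g=f-Qf$ belongs to $G\cap E^\perp$, and $\|g\|_{L_2(\mu)}\ge\|f\|_{L_2(\mu)}-21$. ■

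**Theorem 4.3** *For every integer $\kappa\ge1$ and all sufficiently large $k$, there is a symmetric convex body $G\subset\mathbb R^{k^3}$ such that, for the uniform measure $\mu$ and all $2-1/\log k\le p\le2$,*
$$c_{\kappa k}(G,L_p(\mu))\ge\frac{c\log^{3/2}k}{\sqrt{\kappa\log\log k}}\ t_k(G).$$
*Consequently, neither the power of $\log k$ nor the power of $1/(2-p)$ in (1.2) can be lowered, even if $8$ is replaced by a larger constant.*

**Proof:** Take a realization satisfying both lemmas. This settles $p=2$. The function $g$ in Lemma 4.2 is bounded by $2kL$. For $p$ in the stated range,
$$\|g\|_{L_2(\mu)}^2\le(2kL)^{1/L}\|g\|_{L_p(\mu)}^p\le e^2\|g\|_{L_p(\mu)}^p.$$
Since $\|g\|_{L_2(\mu)}\ge e$ for large $k$, it follows that $\|g\|_{L_p(\mu)}\ge\|g\|_{L_2(\mu)}/e$. ■

**Remark 2** *For $p>2$ the loss can be a power of $k$. Take $N=k^2$ and $G=kB_{\ell_1^N}+[-\kappa,\kappa]^N$, so that $t_k(G)=1+\kappa$. Every system with $n=\kappa k$ has a weight $w_x\le\kappa/k$. Then $ke_x-Q(ke_x)\in G\cap E^\perp$, whence $c_{\kappa k}(G,L_p(\mu))\ge(k-\kappa)k^{-2/p}$.*

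## 5 Applications to Learning Theory

The blocks in Theorem 3.3 are random, but the points of $\sigma$ are chosen. A learner who only receives a random sample cannot ask for values at these points. The next theorem removes this restriction and includes the estimate (1.1).

**Theorem 5.1** *Let $\mathcal F$ be bounded by $1$. Let $1\le p\le2$, $t_k(G)<t\le1$, $0<\delta<1$ and*
$$n\ge\frac C{t^2}\Big(k\log\frac et+\log\frac1\delta\Big).$$
*Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$. One can choose at most $9k$ linear combinations of $\delta_{X_1},\dots,\delta_{X_n}$, without knowing $\mu$, so that with probability at least $1-\delta$ every $f\in G$ in their common kernel satisfies*
$$\|f\|_{L_p(\mu)}\le C\min\Big\{\Lambda_{p,k}\,t,\ \ t+\frac{\ell(\mathcal F/\mu_n)}{\sqrt k}\Big\}.$$

**Proof:** For $u\ge t/c_0$, Lemma 2.6 applies to $G$ with $d=C_0k$. Use part (b) for all $u=2^it/c_0\le1$ and $\psi=2^jt^2\le1$, where $i,j\ge0$. There are at most $C\log^2(e/t)$ such pairs. By the choice of $n$, with probability at least $1-\delta$, for all these $u$ and all $f\in G$,
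$$\mu(|f|>u)\le t^2+20\mu_n(|f|>u/2).$$
Multiply by $(2u)^p$ and sum over $u$. The set $\{|f|\le t/c_0\}$ contributes at most $(t/c_0)^p$ to $\|f\|_{L_p(\mu)}^p$, and $t^2\le t^p$. Therefore
$$\|f\|_{L_p(\mu)}\le C\big(t+\|f\|_{L_p(\mu_n)}\big).$$

Restricting $G$ to the sample does not increase $t_k$. Apply Theorem 3.4 to the restricted class and the measure $\mu_n$, and add the $k$ functionals of Theorem 2.4. On the common kernel,
$$\|f\|_{L_p(\mu_n)}\le C\min\{\Lambda_{p,k}t,\ \ell(\mathcal F/\mu_n)/\sqrt k\},$$
which proves the assertion. ■

The corresponding learning rule stores the values of these functionals on the target and returns any member of $G$ with the same values. Its error is at most twice the bound above. If the empirical ℓ-norms are at most $\ell$, the choice $t=2\ell/\sqrt k$ is allowed by (1.4) and recovers (1.1); when this $t$ exceeds $1$, (1.1) is trivial. We do not claim that the sample size is optimal. For bounded ℓ-norms, smaller samples suffice at high accuracy by [17].

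We can also count the statistics that a class requires. Let $S_p(G,\varepsilon)$ be the least $k$ such that $c_k(G,L_p(\mu))\le\varepsilon$ for every $\mu$.

**Corollary 5.2** *For $1\le p<2$ and $\varepsilon>0$,*
$$\Big\lfloor\tfrac12\operatorname{fat}(G,3\varepsilon)\Big\rfloor\le S_p(G,\varepsilon)\le8\operatorname{fat}\big(G,c(2-p)^{3/2}\varepsilon\big)+8.$$
*In particular, for every $\alpha>0$, $\sup_\mu c_k(G,L_p(\mu))=O(k^{-\alpha})$ if and only if $\operatorname{fat}(G,\varepsilon)=O(\varepsilon^{-1/\alpha})$.*

**Proof:** If $k=\operatorname{fat}(G,u)+1$ is finite, then $t_k(G)\le u$, and (1.2) gives the upper bound. If $2\le2k\le\operatorname{fat}(G,3\varepsilon)$, then $t_{2k}(G)\ge3\varepsilon$, and (1.3) gives $S_p(G,\varepsilon)>k$. ■

## References

[1] J. Beck, T. Fiala: "Integer-making" theorems, Discrete Appl. Math. 3, 1–8, 1981.

[2] R. Berinde, A.C. Gilbert, P. Indyk, H. Karloff, M.J. Strauss: Combining geometry and combinatorics: a unified approach to sparse signal recovery, Proc. 46th Allerton Conference, 2008.

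[3] M.B. Cohen, R. Peng: $\ell_p$ row sampling by Lewis weights, Proc. STOC, 2015.

[4] R. DeVore, R. Howard, C. Micchelli: Optimal nonlinear approximation, Manuscripta Math. 63, 469–478, 1989.

[5] D. Haussler, E. Welzl: ε-nets and simplex range queries, Discrete Comput. Geom. 2, 127–151, 1987.

[6] M.M. Høgsgaard: Tight generalization bound for AdaBoost, arXiv:2607.26838, 2026.

[7] J. Komlós, J. Pach, G. Woeginger: Almost tight bounds for ε-nets, Discrete Comput. Geom. 7, 163–173, 1992.

[8] D. Krieg: Randomized versus deterministic optimization for convex and symmetric input classes, arXiv:2611.37642, 2026.

[9] D.R. Lewis: Finite dimensional subspaces of $L_p$, Studia Math. 63, 207–212, 1978.

[10] N. Littlestone, M. Warmuth: Relating data compression and learnability, manuscript, 1986.

[11] S. Mendelson: ℓ-norm and its application to learning theory, Positivity 5, 2001.

[12] S. Mendelson, N. Tishby: Statistical sufficiency for classes in empirical $L_2$ spaces, Proc. COLT, 2000.

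[13] S. Mendelson, R. Vershynin: Entropy and the combinatorial dimension, Invent. Math. 152, 37–55, 2003.

[14] A. Pajor, N. Tomczak-Jaegermann: Subspaces of small codimension of finite-dimensional Banach spaces, Proc. Amer. Math. Soc. 97, 637–642, 1986.

[15] G. Pisier: Remarques sur un résultat non publié de B. Maurey, Séminaire d'analyse fonctionnelle 1980–1981, exposé 5, École Polytechnique.

[16] M. Rudelson, R. Vershynin: Combinatorics of random processes and sections of convex bodies, Ann. of Math. 164, 603–648, 2006.

[17] N. Srebro, K. Sridharan, A. Tewari: Optimistic rates for learning with a smooth loss, arXiv:1009.3896.

[18] R. Vershynin: Integer cells in convex sets, Adv. Math. 197, 248–273, 2005.
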